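# The Storage Required for On-Line Quantile Estimation by Comparator Networks

Claude

*Autonomous unpublished manuscript*

Pearl's minimax tree estimates a quantile from $N$ independent observations while storing only $O(\log N)$ of them, but its error decays more slowly than the $N^{-1/2}$ of the sample quantile. This paper determines how much of that loss is unavoidable for one-pass comparator networks. These estimators load, compare and discard observations on a schedule independent of the data, and never copy a stored value. We show that such a network needs $\Omega(\log N)$ registers to achieve error $N^{-\alpha}$ for any fixed $\alpha>0$. With $\kappa\ln N$ registers and $\kappa$ large, the best exponent falls short of $1/2$ by $\kappa^{-2}$, up to powers of $\log\kappa$. The number of registers necessary and sufficient for error $O(N^{-1/2})$ is $(\log N)^{3/2}$, up to powers of $\log\log N$. The lower bounds apply to every schedule, whether or not it has the form of a tree.

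## 1. INTRODUCTION

Let $X_1,\dots,X_N$ be independent observations from an unknown continuous distribution $F$, and fix $0<q<1$. We wish to read the observations once, store few of them, and produce a value $V$ with $F(V)$ close to $q$. For the sample quantile, the error $|F(V)-q|$ has order $N^{-1/2}$.

Pearl [10] proposed placing the observations at the leaves of a tree and evaluating its minimax value. Exhaustive evaluation needs one register per level, and its sequence of comparisons does not depend on the data. On a binary tree the error is about $N^{-0.306}$. Trees of medians, later studied as the remedian [11], give better exponents at the cost of more registers, but every fixed branching factor leaves the exponent below $1/2$. Two questions arise. Is logarithmic storage necessary for an estimator of this kind? Can a better arrangement of the comparisons remove the loss in the exponent?

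We answer both for one-pass comparator networks, defined in Section 2. Let $\varepsilon(N,k)$ be the infimum of the $\delta$ for which some network with $k$ registers satisfies
$$P(|F(V)-q|\le\delta)\ge 3/4.$$
Put $q_*=\min(q,1-q)$. We prove that for every $\alpha>0$,
$$\varepsilon(N,k)\ge q_*\,C_\alpha^{-k}N^{-\alpha}. \tag{1}$$
When $\kappa=k/\ln N$ exceeds an absolute constant, we also prove
$$\frac{q_*}{16}\,N^{-\frac12+\frac{c}{\kappa^2\ln^3\kappa}}\ \le\ \varepsilon(N,k)\ \le\ 3\,N^{-\frac12+\frac{C\ln\kappa}{\kappa^2}}. \tag{2}$$
Here $c,C>0$ are absolute constants, and $\kappa$ may grow with $N$. Thus logarithmic storage is necessary for any power rate, and it never suffices for the rate of the sample quantile.

The closest earlier lower bounds are of two kinds. Boppana [3] proved that the amplification used by Valiant [14] is optimal among read-once formulas, which covers trees of MIN and MAX nodes. Results on the coin problem cover general one-pass algorithms. They give $\Omega(\log N)$ bits for detecting a bias of $N^{-1/2}$ [4], and indeed any bias $N^{-\alpha}$ with $1/3<\alpha\le1/2$ [5]. Bounds on the number of bits cannot yield (1) or (2). An exact counter uses only $O(\log N)$ bits, and $O(\log\log N)$ bits suffice when $\alpha<1/3$ [5].

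Our method assigns to each interval of time the number of stored items that can survive it. This number measures how many registers are occupied at longer time scales. We then show that accuracy is lost at every time scale which receives few registers.

## 2. THE COMPARATOR QUANTILE ESTIMATOR

A *one-pass comparator network* has $k\ge1$ registers, each initially holding $+\infty$ or $-\infty$. At step $t$ it performs any finite sequence of the following operations:

- overwrite a register with $X_t$, $+\infty$ or $-\infty$;
- replace the contents $(y,z)$ of two registers by $(\min(y,z),\max(y,z))$.

After step $N$, a designated register supplies $V$. The schedule may depend on $N$ and $q$, and may be random, but it is independent of the data. Neither the schedule nor the number of comparisons is charged for. Exhaustive minimax evaluation and trees of medians are networks of this type.

The operations commute with nondecreasing transformations. We may therefore assume that the observations are uniform on $[0,1]$, and count an infinite output as $0$ or $1$ when measuring error.

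We now describe the network that gives the upper bound. It combines two devices of Munro and Paterson [9]: keeping the central part of a sorted list, and keeping regularly spaced entries of it. The spacing has a random offset, as in [1].

Fix $\mu\ge3$ and put
$$K=36\sqrt{\ln\mu},\qquad s_j=2^{j-1}\Bigl(1-\frac1{4\mu^2}\Bigr)^{-j/2}.$$
Let $w_j$ be the largest power of two not exceeding $\max(1,s_j/\mu)$. Take a complete 4-ary tree of height $h$. Each node $v$ produces a sorted list, and $c_v(\theta)$ denotes the number of its entries that are at most $\theta$. A leaf holds one observation, or an empty list. A node of height $j\ge1$ acts as follows.

1. *Merge* the lists of its four children $u$. Let $\bar c=\sum_u Ec_u(q)$, where expectations include the random offsets. This number does not depend on $F$.
2. *Trim* the merged list to the positions $i$ with
$$\lfloor\bar c-Ks_j/w_{j-1}\rfloor<i\le\lceil\bar c+Ks_j/w_{j-1}\rceil.$$
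3. *Thin* the result, keeping the positions in one residue class modulo $w_j/w_{j-1}$. The class is chosen uniformly and independently at each node.

The output is the entry in position $\lceil Ec_{\rm root}(q)\rceil$ of the root's list. Position $0$ is read as $-\infty$, and positions beyond the end as $+\infty$.

All these steps can be performed by comparators on a data-independent schedule. Since $s_j\le3s_{j-1}$ and $w_{j-1}\ge s_{j-1}/(2\mu)$, each node produces at most $12K\mu+2$ entries. Depth-first evaluation stores at most four lists per level, so it uses
$$O\bigl((h+1)\mu\sqrt{\ln\mu}\bigr) \tag{3}$$
registers.

## 3. ESTIMATION ACCURACY

For a node $v$ of height $j$, define
$$Y_v(\theta)=w_j\bigl(c_v(\theta)-Ec_v(q)\bigr),\qquad Z_v(\theta)=\sum_{u\text{ child of }v}Y_u(\theta).$$
Both are nondecreasing in $\theta$, and $V\le\theta$ exactly when $Y_{\rm root}(\theta)\ge0$. The construction gives
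$$Y_v(\theta)=\psi_v(Z_v(\theta))-E\psi_v(Z_v(q))+e_v(\theta). \tag{4}$$
Here $\psi_v$ is truncation to a fixed interval which contains $[-Ks_j,Ks_j]$ and extends at most $w_{j-1}$ beyond it on either side. The term $e_v$ is the thinning error. Conditional on the trimmed list, it has mean zero and lies in an interval of length $w_j$. It vanishes if $w_j=1$.

(i) *Fluctuations.* Say that $Y$ has *spread* at most $s$ if
$$Ee^{z(Y-Y')}\le e^{z^2s^2}\quad\text{for all real }z,$$
where $Y'$ is an independent copy. This implies
$$\operatorname{Var}Y\le s^2,\qquad P(|Y-EY|>y)\le2e^{-y^2/(4s^2)}. \tag{5}$$
Squared spreads add under independent summation. Truncation does not increase spread, because the defining expectation equals $E\cosh z(Y-Y')$.

Hoeffding's lemma [7] states that a centered variable in an interval of length $w$ has moment generating function at most $e^{z^2w^2/8}$. Hence a leaf has spread at most $s_0=1/2$, and thinning adds at most $s_j^2/(4\mu^2)$ to the squared spread. Since $s_j^2=4s_{j-1}^2+s_j^2/(4\mu^2)$, induction shows that $Y_v(\theta)$ and $Z_v(\theta)$ have spread at most $s_j$.

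For $j\ge1$ we have $w_{j-1}\le w_j\le s_j$ and $|E\psi_v(Z_v(q))|\le E|Z_v(q)|\le s_j$. Thus (4) gives
$$|Y_v(\theta)|\le(K+3)s_j, \tag{6}$$
which also holds at leaves.

(ii) *Means.* Put $D_v(\theta)=|EY_v(\theta)|$. We claim that
$$(1-\mu^{-2})\sum_uD_u(\theta)\le D_v(\theta)\le\sum_uD_u(\theta). \tag{7}$$
The upper bound always holds. The lower bound holds provided that $D_u(\theta)\le Ks_{j-1}/12$ for all four children.

To see this, change the children's arguments from $q$ to $\theta$ one at a time. All the resulting changes in $\psi_v(Z_v)$ have the same sign, and the change due to $u$ has size at most $|Y_u(\theta)-Y_u(q)|$. By (6), it has exactly this size whenever the sum of the other three terms has absolute value at most $(K-3)s_{j-1}$.

That sum is independent of child $u$. Under the proviso, its mean has absolute value at most $Ks_{j-1}/4$. By (5), the exceptional event has probability at most $2e^{-K^2/48}\le\mu^{-2}$. This proves (7).

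(iii) *The error.* Choose $h$ with $4^h\le N<4^{h+1}$, and use the first $4^h$ observations. Then $D_v=D_j$ depends only on the height. Put
$$\delta=\frac{3s_h}{[4(1-\mu^{-2})]^h}\le3N^{-1/2}e^{2h/\mu^2}. \tag{8}$$
As long as every $D_j(\theta)/s_j$ is at most $3$, (7) shows that these ratios are nondecreasing in $j$, and that
$$D_h(\theta)\ge[4(1-\mu^{-2})]^h|\theta-q|.$$

Suppose $q+\delta<1$. By continuity, there is a first $\theta\in(q,q+\delta]$ at which the largest ratio equals $3$. At that point $D_h(\theta)=3s_h$, and Chebyshev's inequality gives
$$P(V>q+\delta)\le P(Y_{\rm root}(\theta)<0)\le1/9.$$
If $q+\delta\ge1$, an error above $\delta$ on this side is impossible. The lower side is treated in the same way. Hence the error is at most $\delta$ with probability at least $7/9$.

(iv) *The limiting distribution.* Suppose now that $N\to\infty$ and $(\ln N)/\mu^2\to0$. Use all the observations, with $N\le4^h<4N$ and the remaining leaves empty. Then $s_h=O(\sqrt N)$.

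Fix $z$ and let $\theta=q+z/\sqrt N$. The upper bound in (7) gives $D_v(\theta)\le4|z|s_j$ at height $j$. Since $K\to\infty$, the lower bound eventually applies at every node. Therefore $EY_{\rm root}(\theta)=(z+o(1))\sqrt N$.

By (4), $Y_{\rm root}(\theta)$ differs from $\#\{i:X_i\le\theta\}$ by a constant, the errors $e_v$, and the errors $\psi_v(Z_v)-Z_v$. The thinning errors are orthogonal, so their total variance is at most $hs_h^2/(4\mu^2)$. Since $|EZ_v|\le Ks_j/6$, integration of (5) gives
$$E(\psi_v(Z_v)-Z_v)^2\le8s_j^2e^{-25K^2/144}\le s_j^2\mu^{-4}.$$
The truncation errors at any one height are independent. Their sum over all heights thus has standard deviation at most $hs_h/\mu^2$.

Both contributions have standard deviation $o(\sqrt N)$. Consequently $Y_{\rm root}(\theta)/\sqrt N$ tends to a normal law with mean $z$ and variance $q(1-q)$. This determines the limit of $P(V\le\theta)$.

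By (3), a budget of $\kappa\ln N$ registers permits $\mu$ to be a fixed multiple of $\kappa/\sqrt{\ln\kappa}$. We have proved the following.

**THEOREM 1.** *There are absolute constants $\kappa_0,C$ such that, for $N\ge2$ and $\kappa=k/\ln N\ge\kappa_0$,*
$$\varepsilon(N,k)\le3N^{-1/2+C(\ln\kappa)/\kappa^2}.$$
*If $k/[(\ln N)^{3/2}(\ln\ln N)^{1/2}]\to\infty$, there are randomized one-pass comparator networks with $k$ registers for which $\sqrt N(F(V)-q)$ tends to the centered normal law of variance $q(1-q)$, as it does for the sample quantile.*

## 4. ACCOUNTING FOR THE REGISTERS

We turn to arbitrary networks. We shall use two standard facts about a product measure on a finite Boolean cube. Harris's inequality [6] says that increasing events are nonnegatively correlated. Strassen's theorem [12] says that if one law gives every increasing event at least as much probability as another, the two admit a coordinatewise ordered coupling.

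(i) *Reduction to bits.* Fix a deterministic network and $0<\theta<1$. Replace each value by the indicator that it exceeds $\theta$. The inputs become independent bits $x_i$ with mean $1-\theta$, and the output becomes an increasing Boolean function $f(x)$. Put
$$I=\operatorname{Cov}\Bigl(f,\sum_i x_i\Bigr).$$
Differentiating the polynomial $Ef$ shows that $V$ has density $I/[\theta(1-\theta)]$ at $\theta$.

Suppose that $I\le H$ for every $\theta$ and every deterministic network with $k$ registers, where $H\ge1$. For $\delta\le q_*/2$, the probability of error at most $\delta$ is then at most $8\delta H/q_*$. Averaging extends this to random schedules. Therefore
$$\varepsilon(N,k)\ge\frac{q_*}{11H}. \tag{9}$$

(ii) *Survivors.* For an interval $J$ of steps, let $\Phi_J^x:\{0,1\}^k\to\{0,1\}^k$ be the map from the state before $J$ to the state after $J$. It depends only on $x_J$, and is increasing in both the state and the input. Write $|\sigma|$ for the number of ones in a state.

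A comparator preserves $|\sigma|$. Overwriting a register can only remove a difference between two states. Thus
$$0\le|\Phi_J^x(\sigma')|-|\Phi_J^x(\sigma)|\le|\sigma'|-|\sigma|\qquad(\sigma\le\sigma'). \tag{10}$$
This is where the absence of copying is used. Define
$$A_J(x)=|\Phi_J^x(\mathbf1)|-|\Phi_J^x(\mathbf0)|,\qquad a(J)=EA_J.$$
If every register held the value $\theta$ at the start of $J$, then $A_J$ of those items would remain at its end. Monotonicity and (10) give
$$0\le A_J\le A_u\le k\qquad\text{for intervals }u\subseteq J. \tag{11}$$

(iii) *When a change of input is forgotten.* Let $t_0\le t_1\le t_2\le t_3$, and use the subscript $ij$ for the interval $(t_i,t_j]$. Put
$$\rho(x)=|\Phi_{03}^x(\mathbf0)|-|\Phi_{23}^x(\mathbf0)|.$$
Since $\Phi_{23}(\mathbf0)\le\Phi_{03}(\mathbf0)\le\Phi_{03}(\mathbf1)\le\Phi_{23}(\mathbf1)$, we have
$$0\le\rho\le A_{23}-A_{03}. \tag{12}$$

Suppose that $x\le y$ differ only in $(t_1,t_2]$. Then $\rho(x)\le\rho(y)$. Moreover,
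$$\rho(x)=\rho(y)\ \text{ and }\ A_{01}(x)=A_{03}(x)\quad\Longrightarrow\quad\Phi_{03}^x=\Phi_{03}^y. \tag{13}$$
To prove this, start three trajectories at time $t_0$ from $\mathbf0\le\sigma\le\mathbf1$. By (10), the two gaps between their numbers of ones cannot increase. Under $x$, the sum of the gaps is constant from $t_1$ to $t_3$, so each gap is constant. Hence
$$|\Phi_{03}^y(\sigma)|-|\Phi_{03}^y(\mathbf0)|\le|\Phi_{01}^x(\sigma)|-|\Phi_{01}^x(\mathbf0)|=|\Phi_{03}^x(\sigma)|-|\Phi_{03}^x(\mathbf0)|.$$
The equality $\rho(x)=\rho(y)$ now gives $|\Phi_{03}^y(\sigma)|\le|\Phi_{03}^x(\sigma)|$. But $\Phi_{03}^y(\sigma)\ge\Phi_{03}^x(\sigma)$, so these states are equal. As $\sigma$ was arbitrary, (13) follows.

(iv) *Passing between time scales.* Let $g_J=E[f\mid x_J]$. This function is increasing. Because the inputs are independent, it depends on $x_J$ only through the map $\Phi_J^x$.

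Fix $r\ge2$, let $1/p+1/r=1$, and put
$$[g]=\min_{z\in\mathbb R}\|g-z\|_p.$$
Conditional expectation gives $[g_u]\le[g_J]\le1$ for $u\subseteq J$. When $J$ is cut into $B$ equal consecutive blocks $u$, set
$$\omega_u=e^{-\lambda(a(u)-a(J))}\le1,$$
where $\lambda>0$ is a parameter. Both lower bounds will come from an inequality of the form
$$\sum_u\omega_u[g_u]\le\Gamma\,[g_J], \tag{14}$$
valid for every such $J$.

Indeed, append idle steps until the input length is $\ell B^h$. Multiply (14) by $e^{-\lambda a(J)}$ and iterate $h$ times. Over the resulting blocks of length $\ell$, we obtain $\sum_u[g_u]\le e^{\lambda k}\Gamma^h$. Let $S_\ell$ be a centered sum of $\ell$ input bits. Since $I=\sum_u\operatorname{Cov}(g_u,\sum_{i\in u}x_i)$, Hölder's inequality yields
$$I\le e^{\lambda k}\,\Gamma^h\,\|S_\ell\|_r. \tag{15}$$

## 5. THE STORAGE NEEDED FOR A POWER RATE

Fix $0<\alpha\le1$ and put $r=2/\alpha$. Choose $B$ so large that $4+2(2B)^{1/r}\le B^\alpha$, and set
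$$\delta=(2B)^{-2r},\qquad\lambda=32\delta^{-1}\ln B.$$
We prove (14) with $\Gamma=B^\alpha$.

Call a block *quiet* if $a(u)-a(J)\le\delta/32$. Every other block has $\omega_u\le1/B$, so together those blocks contribute at most $[g_J]$. The first and last quiet blocks, $u_-$ and $u_+$, contribute at most $2[g_J]$. It remains to treat the quiet blocks strictly between them.

(i) *Resampling such a block rarely changes $g_J$.* Let
$$\mathcal G=\{A_{u_-}=A_J=A_{u_+}\}.$$
By (11), its complement has probability at most $\delta/16$.

Suppose $x\le y$ belong to $\mathcal G$ and differ only in an intermediate block $u$. Take $(t_0,t_3]=J$, let $t_1$ be the end of $u_-$, and let $t_2$ be the start of $u_+$. Equations (11) and (12) give $A_{01}(x)=A_{03}(x)$ and $\rho(x)=\rho(y)=0$. Thus $g_J(x)=g_J(y)$ by (13).

Fix the bits outside $u$, and let $\beta$ be the conditional probability that $\mathcal G$ fails. For any real $z$, the upward closure of $\mathcal G\cap\{g_J\le z\}$ meets $\{g_J>z\}$ only outside $\mathcal G$. Harris's inequality gives
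$$\bigl(P(g_J\le z)-\beta\bigr)P(g_J>z)\le\beta,$$
and hence $P(g_J\le z)P(g_J>z)\le2\beta$. Apply this at a median and just below it. We find that $g_J$ differs from that median with conditional probability at most $8\beta$.

Let $\Delta_u=g_J(x)-g_J(x')$, where $x'$ is obtained by resampling block $u$. Averaging over the outside bits gives
$$P(\Delta_u\ne0)\le16\,P(\mathcal G^c)\le\delta. \tag{16}$$

(ii) *Summing the rare contributions.* Put $\hat g_u=g_u-Ef=E[\Delta_u\mid x_u]$, and define
$$\mathcal E_u=\{P(\Delta_u\ne0\mid x_u)>\sqrt\delta\}.$$
These events are independent, and each has probability at most $\sqrt\delta$. The conditional Hölder inequality gives
$$\|\hat g_u1_{\mathcal E_u^c}\|_p\le\delta^{1/(2r)}\|\Delta_u\|_p\le2\delta^{1/(2r)}[g_J]=[g_J]/B.$$

For the remaining parts, choose $\chi_u(x_u)$ supported on $\mathcal E_u$ with $\|\chi_u\|_r\le1$ and $E\hat g_u\chi_u=\|\hat g_u1_{\mathcal E_u}\|_p$. Then
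$$E\Bigl|\sum_u\chi_u\Bigr|^r\le\sum_uE|\chi_u|^r\;E\Bigl(1+\sum_{v\ne u}1_{\mathcal E_v}\Bigr)^{r-1}\le B(1+B^r\sqrt\delta)\le2B.$$
Since $\|g_J-Ef\|_p\le2[g_J]$, it follows that
$$\sum_u\|\hat g_u1_{\mathcal E_u}\|_p=E\Bigl[(g_J-Ef)\sum_u\chi_u\Bigr]\le2(2B)^{1/r}[g_J].$$

All the contributions together are at most $(4+2(2B)^{1/r})[g_J]$, which proves (14). Taking $\ell=1$ and $h=\lceil\log_BN\rceil$ in (15) gives $I\le e^{\lambda k}(BN)^\alpha$. By (9), we obtain our second result; the case $\alpha>1$ follows from $\alpha=1$.

**THEOREM 2.** *For every $\alpha>0$ there is a constant $C_\alpha$ such that, for all $N$ and $k$,*
$$\varepsilon(N,k)\ge q_*C_\alpha^{-k}N^{-\alpha}.$$
*In particular, one-pass comparator networks with $o(\log N)$ registers have error at least $N^{-o(1)}$.*

## 6. THE STORAGE NEEDED FOR THE SAMPLE-QUANTILE RATE

We next prove (14) with $\Gamma$ slightly smaller than $\sqrt B$. Fix the absolute constants
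$$\Lambda=256,\qquad M=e^\Lambda,\qquad b=1/(64M^4).$$
For an integer $m\ge2$, put
$$n=C_0m^2,\qquad B=1000m(2n+2),\qquad\eta=c_0/m^2,\qquad r=2+\eta,\qquad\lambda=\Lambda\eta/m.$$
The absolute integer $C_0$ is chosen large enough that, for every $m$,
$$B\ge M^2,\qquad\tfrac12\sqrt{e^{9/(nb)}-1}\le\frac1{10^4m}. \tag{17}$$
The absolute constant $0<c_0\le1/\Lambda$ will be chosen last. Our goal is (14) with $\Gamma=e^{-\eta}\sqrt B$.

(i) *A test function.* For each block $u$ there is an increasing function $\phi_u(x_u)$ with
$$E\phi_u=0,\qquad\|\phi_u\|_r=1,\qquad Eg_u\phi_u=[g_u].$$
If $g_u$ is not constant, normalize $\operatorname{sgn}(g_u-z)|g_u-z|^{p-1}$, where $z$ attains the minimum defining $[g_u]$. Otherwise normalize any centered input bit of $u$. Put $d_u=\omega_u\phi_u/\sqrt B$.

Let $J$ start at $t_0$. Arrange its blocks into $1000m$ consecutive *groups*, each with $2n+2$ blocks. For a group $G=(t_1,t_3]$, define
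$$T_G=\sum_{u\subset G}d_u,\qquad W_G=E\bigl[T_G\mid x_{(t_0,t_1]},\,\Phi_{(t_0,t_3]}^x\bigr],$$
and put $W=\sum_GW_G$. The $W_G$ are martingale differences. Since $g_{(t_0,t_3]}$ is determined by the conditioning variables,
$$Eg_JT_G=Eg_{(t_0,t_3]}T_G=Eg_{(t_0,t_3]}W_G=Eg_JW_G.$$
Consequently
$$\sum_u\omega_u[g_u]=\sqrt B\,Eg_JW\le\sqrt B\,[g_J]\,\|W\|_r.$$
As $r\le3$, it suffices to prove
$$E|W|^r\le e^{-3\eta}. \tag{18}$$

(ii) *A moment inequality.* Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(y)=2(1+|y|)^\eta$. Taylor's formula gives
$$\frac{2|y|^r}{r(r-1)}\le\Psi(y)\le y^2(1+|y|)^\eta \tag{19}$$
and
$$\Psi(y+d)\le\Psi(y)+\Psi'(y)d+(1+|y|)^\eta\Psi(d). \tag{20}$$

Every partial sum $Y$ of the $d_u$, or of the $W_G$, has $EY^2\le1$. Hence $E(1+|Y|)^\eta\le2^\eta$. Applying (20) within a group gives
$$E\Psi(T_G)\le2^\eta\sum_{u\subset G}E\Psi(d_u).$$

Let $\mathcal F$ be generated by the bits of $J$ that precede $G$. Since $\Psi''\ge2$ and $T_G$ is independent of $\mathcal F$,
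$$E[\Psi(W_G)\mid\mathcal F]\le E\Psi(T_G)-E[(T_G-W_G)^2\mid\mathcal F].$$
Now apply (20) across the groups, using $(1+|Y|)^\eta\ge1$ on the negative terms. With (19), this gives
$$E|W|^r\le e^{3\eta}\sum_uE\Psi(d_u)-Q,\qquad Q=\sum_GE(T_G-W_G)^2. \tag{21}$$
Here we used $1\le r(r-1)/2$ and $4^\eta r(r-1)/2\le e^{3\eta}$.

(iii) *Blocks that make the first term small.* Put
$$\tau_u=E\bigl[|\phi_u|^r1_{|\phi_u|\ge M}\bigr].$$
For $|\phi|\ge M$, we have $\max(1,|\phi|/\sqrt B)\le|\phi|/M$. For $|\phi|<M$, this maximum equals $1$, and $\phi^2\le|\phi|^r+\eta$. Thus (19) implies
$$B\,E\Psi(d_u)\le2^\eta\omega_u^2\bigl(1+\eta-(1-e^{-\Lambda\eta})\tau_u\bigr)\le e^{2\eta}. \tag{22}$$

Call $u$ *regular* if $a(u)-a(J)\le m$ and $\tau_u<1/2$. For any other block, the middle expression in (22) is at most $e^{2\eta-\Lambda\eta/4}$. This uses $1-e^{-z}\ge z/2$ for $0\le z\le1$.

If at least a quarter of the blocks are not regular, then
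$$\sum_uE\Psi(d_u)\le e^{2\eta}(1-\Lambda\eta/32)\le e^{-6\eta},$$
and (18) follows from (21). We may therefore assume that more than three quarters are regular. In this case we shall prove
$$Q\ge c_1/m^2, \tag{23}$$
where $c_1>0$ is absolute and does not depend on $c_0$.

For a regular block, $\omega_u\ge1/e$. Also $\tau_u<1/2$ gives $E|\phi_u|\ge1/(2M^2)$. The positive and negative parts of $\phi_u$ therefore each have mean at least $1/(4M^2)$. Since $E\phi_u^2\le1$, the Cauchy–Schwarz inequality shows that each part is at least $1/(8M^2)$ with probability at least $b$. In particular,
$$P(\phi_u\ge b)\ge b,\qquad P(\phi_u\le-b)\ge b. \tag{24}$$

(iv) *Choosing groups.* At least $500m$ groups contain $n+1$ or more regular blocks. For the groups $G=(t_1,t_3]$ that follow the first such group, consider the nonnegative quantities $E(A_{01}-A_{03})$. Their sum telescopes. It is at most $m$, by (11), because a regular block has already occurred.

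At most $100m$ of these quantities can exceed $1/100$. Hence at least $300m$ groups contain $n+1$ regular blocks and satisfy
$$P(A_{01}\ne A_{03})\le1/100. \tag{25}$$
Fix one of these groups. Call its first $n$ regular blocks *active*, and let $t_2$ be the start of its next regular block. Equations (11) and (12) give
$$E\rho\le m. \tag{26}$$

(v) *A change that the network misses.* For each active block, Harris's inequality and Strassen's theorem provide an ordered coupling of its law conditional on $\phi_u\le-b$ with its law conditional on $\phi_u\ge b$.

Construct inputs $x\le y$ as follows. Independently in each active block, use that coupling with probability $3/n$. Otherwise give $x$ and $y$ the same ordinary sample on the block. Outside the active blocks, give them the same ordinary sample.

By (24), the density of either marginal with respect to the ordinary input law has second moment at most
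$$\bigl(1+9/(n^2b)\bigr)^n\le e^{9/(nb)}.$$
By (17), each marginal is within total variation distance $\nu=1/(10^4m)$ of that law. We now exclude four events.

- No active block uses the ordered coupling. This has probability at most $e^{-3}$.
- $A_{01}(x)\ne A_{03}(x)$. By (25), this has probability at most $1/100+\nu$.
- $\rho(x)\ge100m$. By (26), this has probability at most $1/100+\nu$.
- $\min(\rho(y),100m)>\min(\rho(x),100m)$. The difference is a nonnegative integer with mean at most $200m\nu$, so this has probability at most $1/50$.

With probability at least $0.9$, none of them occurs. Then (13) gives $\Phi_{03}^x=\Phi_{03}^y$. The inputs also agree before $G$, so $W_G(x)=W_G(y)$. On the other hand,
$$T_G(y)-T_G(x)\ge\frac{2b}{e\sqrt B}.$$
Thus $|T_G-W_G|\ge b/(e\sqrt B)$ at one of the two inputs. Under the ordinary law, this inequality must have probability at least $0.45-\nu\ge0.4$.

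Summing over the chosen groups gives
$$Q\ge300m\cdot\frac{0.4\,b^2}{e^2B}=\frac{0.12\,b^2}{e^2(2n+2)},$$
which proves (23). Take $c_0=\min(1/\Lambda,c_1/10)$. Equations (21)–(23) now yield
$$E|W|^r\le e^{5\eta}-10\eta\le e^{-3\eta}.$$
This proves (18), and hence (14).

(vi) *Iteration.* In (15), take $h=\lfloor\log_BN\rfloor$ and $\ell=\lceil N/B^h\rceil$. Then $\ell B^h\le2N$ and $\|S_\ell\|_r\le\|S_\ell\|_4\le\sqrt\ell$. If $k\le\kappa\ln N$, we obtain
$$I\le\sqrt{2N}\,\exp\Bigl\{\eta-\eta\ln N\Bigl(\frac1{\ln B}-\frac{\Lambda\kappa}m\Bigr)\Bigr\}.$$
We have $\ln B=O(\ln m)$. For $\kappa\ge2$, choose $m=\lceil C_1\kappa\ln\kappa\rceil$, with the absolute constant $C_1$ large enough that $\Lambda\kappa/m\le1/(2\ln B)$. Then $\eta/\ln B$ is at least a constant multiple of $1/(\kappa^2\ln^3\kappa)$. Applying (9) gives the main lower bound.

**THEOREM 3.** *There is an absolute constant $c>0$ such that, whenever $N\ge2$, $\kappa\ge2$ and $k\le\kappa\ln N$, one-pass comparator networks satisfy*
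$$\varepsilon(N,k)\ge\frac{q_*}{16}\,N^{-1/2+c/(\kappa^2\ln^3\kappa)}.$$

## 7. COMPARISONS WITH THE SAMPLE QUANTILE AND OTHER METHODS

Suppose that a network is required to have error $O(N^{-1/2})$, with $q$ fixed. Theorem 3 forces $(\ln N)/(\kappa^2\ln^3\kappa)$ to remain bounded. Theorem 1 meets the requirement as soon as $(\ln N)(\ln\kappa)/\kappa^2$ remains bounded. We can therefore state the storage cost directly.

**COROLLARY.** *For one-pass comparator networks, the error bound $\varepsilon(N,k)=O(N^{-1/2})$ requires*
$$k=\Omega\bigl((\log N)^{3/2}(\log\log N)^{-3/2}\bigr),$$
*and is attained with*
$$k=O\bigl((\log N)^{3/2}(\log\log N)^{1/2}\bigr).$$

The exponent $3/2$ has a simple interpretation. There are about $\log N$ time scales, and a typical scale receives about $\kappa$ registers. Rounding a count to $\kappa$ levels loses a fraction of order $\kappa^{-2}$ of its information. The losses compound, so a bounded total loss requires $\kappa^2$ to be of order $\log N$. Section 6 shows that no schedule can escape this calculation by more than logarithmic factors in $\kappa$. A gap of $(\log\log N)^2$ remains between the two bounds in the corollary.

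The restriction to data-independent schedules is essential. McGregor and Valiant [8] approximate the sample median to within $N^{1/3+o(1)}$ ranks using a constant number of stored items and counters, with decisions that depend on earlier comparisons. Tierney [13] uses arithmetic to attain the asymptotic variance of the sample quantile in constant storage, under regularity conditions on $F$. Pearl's alpha–beta variant also makes data-dependent decisions, and lies outside our lower bounds. The oblivious median bounds of Beame, Liew and Pătraşcu [2] concern a different problem: exact selection with repeated access to the input, where only the order of access is fixed.

We have not treated MIN–MAX programs that may duplicate stored values. For them (10) can fail, and an old observation can influence many later comparisons without being discarded. Whether duplication reduces the exponent $3/2$ remains open.

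## REFERENCES

1. P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi, Mergeable summaries, *ACM Trans. Database Systems* **38** (2013), Article 26.
2. P. Beame, V. Liew, and M. Pătraşcu, Finding the median (obliviously) with bounded space, arXiv:1505.00090, 2015.
3. R. B. Boppana, Amplification of probabilistic Boolean formulas, *Proc. 26th IEEE FOCS*, 1985.
4. M. Braverman, S. Garg, and D. P. Woodruff, The coin problem with applications to data streams, *Proc. 61st IEEE FOCS*, 2020.
5. M. Braverman, S. Garg, and O. Zamir, Tight space complexity of the coin problem, *Proc. 62nd IEEE FOCS*, 2021.
6. T. E. Harris, A lower bound for the critical probability in a certain percolation process, *Proc. Cambridge Philos. Soc.* **56** (1960), 13–20.
7. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58** (1963), 13–30.
8. A. McGregor and P. Valiant, The shifting sands algorithm, *Proc. 23rd ACM–SIAM SODA*, 2012.
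9. J. I. Munro and M. S. Paterson, Selection and sorting with limited storage, *Theoret. Comput. Sci.* **12** (1980), 315–323.
10. J. Pearl, A space-efficient on-line method of computing quantile estimates, *J. Algorithms* **2** (1981), 164–177.
11. P. J. Rousseeuw and G. W. Bassett, The remedian: a robust averaging method for large data sets, *J. Amer. Statist. Assoc.* **85** (1990), 97–104.
12. V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Statist.* **36** (1965), 423–439.
13. L. Tierney, A space-efficient recursive procedure for estimating a quantile of an unknown distribution, *SIAM J. Sci. Statist. Comput.* **4** (1983), 706–711.
14. L. G. Valiant, Short monotone formulae for the majority function, *J. Algorithms* **5** (1984), 363–366.
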